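# Diversity-induced coherence in nearly synchronous excitable networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study a finite network of diffusively coupled FitzHugh–Nagumo neurons in the weak-noise, slow-recovery limit that defines self-induced stochastic resonance (SISR). The excitability parameters are heterogeneous, with mean in $(0,1/2)$. The network is nearly synchronous: either the diversity is small and the coupling exceeds an explicit bound, or the coupling is large. We locate two noise thresholds without any moment closure. Outside narrow margins around them, we prove that the coefficient of variation of the interspike intervals tends to $1$ below the first, vanishes at a sharp logarithmic rate between them, and is asymptotically at least $1/\sqrt2$ above the second. Diversity lowers the first threshold. It can therefore turn Poisson-like firing into periodic firing at fixed noise and fixed mean excitability, which disproves the claim that it can only degrade SISR. In the strong-coupling limit, the thresholds and the rate constant are explicit, and for a range of parameters there is an optimal diversity.

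---

Differences between the units of a network often improve its collective behavior. Cartwright found oscillations in a heterogeneous lattice of non-oscillating FitzHugh–Nagumo (FHN) units [1]. Zhou et al. found that heterogeneity strengthens coherence resonance [2], and Tessone et al. showed that the response to a weak signal peaks at an intermediate diversity [3]. Recent simulations report a similar benefit for stochastic resonance with heterogeneous couplings [4].

Self-induced stochastic resonance (SISR) has been put forward as an exception. In SISR, a slow variable lowers an energy barrier until weak noise carries the fast variable across it. The crossing occurs at an almost deterministic point, so that an excitable system spikes almost periodically [5–7]. Yamakou, Heinsalu, Patriarca, and Scialla [8] studied SISR in a heterogeneous FHN network. From a mean-field approximation and simulations, they concluded that diversity can only reduce its coherence, an effect they named diversity-induced decoherence.

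Their approximation treats the spread of the membrane potentials as a constant and neglects the correlation between each neuron's state and its parameter. Order parameter expansions retain such correlations [9,10], and related reductions describe escape in networks of identical bistable units [11], but these methods are also formal. We know of no rigorous result on how diversity affects the spike statistics of SISR.

In this Letter, we determine these statistics for nearly synchronous networks on any finite connected graph, in the double limit considered in Ref. [8]. Diversity moves the onset of SISR toward weaker noise. It can thus create perfect coherence where a homogeneous network has none, even when every neuron is excitable and the coupling is that of Ref. [8]. At strong coupling, diversity also lowers the upper end of the SISR window, and a sufficiently diverse network can lose coherence again.

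We consider $N\ge2$ neurons, started from rest ($v=w=0$):

$$
dv_i=\big[f_{a_i}(v_i)-w_i-(Lv)_i\big]dt+\sigma_n\,dB_i,\qquad dw_i=\varepsilon\,(v_i-2w_i)\,dt. \tag{1}
$$

Here $f_a(x)=x(a-x)(x-1)$, the $B_i$ are independent Brownian motions, and $L$ is the Laplacian of a connected undirected graph with nonnegative weights. The model of Ref. [8] is the all-to-all case $(Lv)_i=K\sum_j(v_i-v_j)$, whose spectral gap is $KN$. An isolated neuron is excitable for $0<a_i<1+\sqrt2$. We assume throughout that the mean $A$ of the $a_i$ lies in $(0,1/2)$. With the network fixed, the SISR limit is

$$
D:=\frac{\sigma_n^2}{2N}\to0,\qquad D\ln\varepsilon^{-1}\to\beta\in(0,\infty). \tag{2}
$$

Norms, gradients, and the Laplace operator $\nabla^2$ refer to the inner product $\langle x,y\rangle=N^{-1}\sum_i x_iy_i$. Products, functions, and inequalities of vectors are taken componentwise. We introduce the global variables $V,W$ by $v=V\mathbf 1+u$ and $w=W\mathbf 1+\tilde w$, with $u,\tilde w\perp\mathbf 1$.

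Put $g(x)=x(1-x)$, $G(x)=x^2/2-x^3/3$, and $U_a=\frac14g^2+(a-\frac12)G$, so that $f_a=-U_a'$. At frozen $w$, the fast variables have generator $\mathcal L=D\nabla^2-\langle\nabla H,\nabla\rangle$, where

$$
H(v,w)=\frac1N\sum_iU_{a_i}(v_i)+\frac12\langle v,Lv\rangle+\langle w,v\rangle. \tag{3}
$$

To make near synchrony precise, fix a Laplacian $L_0$ with spectral gap $\kappa$ and a vector $\xi\perp\mathbf 1$. Inverses of Laplacians are taken on $\mathbf 1^\perp$. We treat two families of networks, indexed by a small $h>0$.

* **(W) Weak diversity:** $L=L_0$ and $a=A\mathbf 1+h\xi$, where $\kappa>(1-A+A^2)/3$. We set $s=0$.
* **(S) Strong coupling:** $L=h^{-2}L_0$ and $a=A\mathbf 1+h^{-1}\xi$, where $\max_i\xi_i^2<\kappa/2$ and $s:=\langle\xi,L_0^{-1}\xi\rangle<A$.

The value $KN=10$ used in Ref. [8] satisfies the bound in (W). For all-to-all coupling in (S), $s=\sigma_d^2/(KN)$, where $\sigma_d^2$ is the variance of the $a_i$.

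As $h\to0$, the network will behave as one neuron with potential

$$
U_A-\frac s2\,g^2=(1-2s)\,U_{A_s},\qquad A_s=\frac{A-s}{1-2s}\in\Big(0,\frac12\Big). \tag{4}
$$

Let $F=(1-2s)f_{A_s}$, with critical points $\theta_-<\theta_+$. For $F(\theta_-)<W<F(\theta_+)$, the equation $F(V)=W$ has three roots $V_*^-<V_*^0<V_*^+$. Let $\Delta_*^\pm(W)$ be the barrier of $(1-2s)U_{A_s}(V)+WV$ seen from $V_*^\pm$. Then $\Delta_*^-$ increases, $\Delta_*^+$ decreases, and they are equal at a single point $W_M>0$. The barrier at rest and the barrier at $W_M$ are, respectively,

$$
\beta_*(s)=(1-2s)\frac{A_s^3(2-A_s)}{12}\;<\;\Phi(s)=(1-2s)\frac{(1-A_s+A_s^2)^2}{36}. \tag{5}
$$

For $\beta_*(s)<\beta<\Phi(s)$, define $W_L<W_R$ by $\Delta_*^-(W_L)=\Delta_*^+(W_R)=\beta$. Put $\nu_\pm(W)=|V_*^\pm(W)-2W|$ and $p=V_*^0(W_L)-V_*^-(W_L)$. We define

$$
\begin{aligned}
T_*&=\int_{W_L}^{W_R}\Big(\frac1{\nu_+}+\frac1{\nu_-}\Big)dW,\\
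\mathcal C_*&=\frac{\pi\beta}{\sqrt6\,p\,T_*}\left[\frac1{\nu_+(W_L)^2}+\frac1{\nu_-(W_L)^2}+\Big(\frac1{\nu_+(W_R)}+\frac1{\nu_-(W_R)}\Big)^2\right]^{1/2}.
\end{aligned}\tag{6}
$$

A diffusion recrosses any single level infinitely often, so we detect spikes with two levels. Let $Q_+=\{v\ge\theta_+\mathbf 1\}$ and $Q_-=\{v\le\theta_-\mathbf 1\}$. The process begins in a *down phase*, which lasts until $v$ enters $Q_+$. This entrance is a spike of all the neurons. It begins an *up phase*, which lasts until $v$ enters $Q_-$, and so on.

Let $n=\lceil\ln^2D\rceil$. We discard a transient of duration $n/\varepsilon$ and take the first $n$ interspike intervals that begin after it. Their coefficient of variation, $\mathrm{cv}$, is their empirical standard deviation divided by their mean.

We show below that $H(\cdot,0)$ has exactly one saddle for small $h$. Its height $\beta_0=\beta_*(s)+O(h)$ is the exact barrier of the network at rest.

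**Theorem 1.** *Take either family and any $\eta>0$. There is $h_0>0$, locally uniform in $\xi$, such that for fixed $0<h<h_0$ and $\beta\ge\eta$ the following hold in probability in the limit (2).*

*(i) If $\beta<\beta_0-\eta h^2$, then $\mathrm{cv}\to1$.*

*(ii) If $\beta_0+\eta h^2<\beta<\Phi(s)-\eta$, then $\varepsilon$ times the mean interval tends to some $T_h\in(0,\infty)$, and*

$$\mathrm{cv}\cdot\ln\varepsilon^{-1}\to\mathcal C_h\in(0,\infty).$$

*For fixed $\xi$ and $\beta\in(\beta_*(s),\Phi(s))$, one has $T_h\to T_*$ and $\mathcal C_h\to\mathcal C_*$ as $h\to0$.*

*(iii) If $\beta>\Phi(s)+\eta$, then $\mathrm{cv}\ge1/\sqrt2-o(1)$.*

The margin $\eta h^2$ is narrow enough to resolve the effect of an arbitrarily small diversity.

**Corollary 2.** *Let $a$ be nonconstant, with mean $A\in(0,1/2)$. Assume one of the following.*

*(a) $L$ is fixed, its spectral gap exceeds $(1-A+A^2)/3$, and $a$ is sufficiently close to $A\mathbf 1$.*

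*(b) $a$ is fixed and $L=KL_0$ with $K$ sufficiently large.*

*Then there is an open interval of $\beta$ on which, in the limit (2), the heterogeneous network has $\mathrm{cv}\to0$, whereas the homogeneous network with the same $L$, $A$, $\sigma_n$, and $\varepsilon$ has $\mathrm{cv}\to1$.*

**Corollary 3.** *Both $\beta_*(s)$ and $\Phi(s)$ strictly decrease on $[0,A)$. Suppose that $(1-2A)/36<\beta<A^3(2-A)/12$, a nonempty range when $0.38\le A<1/2$. Then there are $0<s_1<s_2<A$ such that a network of family (S), with $h$ small enough depending on $\xi$, is in regime (i) for $s<s_1$, in regime (ii) for $s_1<s<s_2$, and in regime (iii) for $s>s_2$. The constant $\mathcal C_*$ diverges at $s_1$ and at $s_2$, so it is smallest at an intermediate diversity.*

Corollary 2 includes networks in which every neuron is excitable. Corollary 3 needs a spread of the $a_i$ that extends beyond the excitable interval. Every $s\in[0,A)$ occurs in it: take all-to-all coupling, $N$ even, and two equal groups with $\xi_i=\pm\sqrt{s\kappa}$.

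We begin the proofs with the exact mean-field potential. Up to the end of Lemma 5, $h$ is small and the positive constants $c,C$ are independent of $h$ and locally uniform in $\xi$. We may assume that $\eta$ is small.

Since $f_a'\le(1-a+a^2)/3$, in both families the spectral gap of $L$ exceeds $\max_i\sup f_{a_i}'$ by a fixed amount. Hence $H$ is uniformly convex in $u$. Its minimizer $u(V,\tilde w)$ is unique, and $\partial_{\tilde w}u$ is bounded and negative definite.

In (W), $u$ is smooth in $(V,\tilde w,h)$ and vanishes when $\tilde w=0$ and $h=0$. In (S), write $u=h\hat u$ and let $\Pi$ be the projection onto $\mathbf 1^\perp$. The equation for the minimizer becomes

$$L_0\hat u=-\Pi[\xi g(v)]+h\,[\Pi f_A(v)-\tilde w].$$

By the implicit function theorem, $\hat u$ is smooth up to $h=0$, where it equals $-g(V)L_0^{-1}\xi$. In both families, therefore, $u$ and its $V$-derivatives are $O(h)$ for bounded $V$ and $\tilde w=O(h)$. Substitution in Eq. (3) gives, in $C^2$ on bounded $V$-intervals,

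$$
\mathcal U(V,w):=\min_uH=(1-2s)U_{A_s}(V)+WV+O(h),\qquad\nabla_{\tilde w}\,\mathcal U=u. \tag{7}
$$

Choose $M\ge1$ with $|u(V,0)|\le Mh$ for $|V|\le2$. Choose a compact interval $I\subset(F(\theta_-),F(\theta_+))$ whose interior contains $0$ and the point where $\Delta_*^+=\eta/2$. We work in the convex set

$$\mathcal W=\{w:\ W\in I,\ |\tilde w|\le Mh\}.$$

**Lemma 4.** *For $w\in\mathcal W$, the function $H(\cdot,w)$ has exactly three critical points, all nondegenerate: two minima $v^\pm(w)$ and a saddle $v^0(w)$ of index one. They satisfy $v^j=V_*^j(W)\mathbf 1+O(h)$ and $v^-(0)=0$. Their means $V^j$ satisfy $\partial_{\tilde w}V^j=O(h)$ and $-C\le\partial_WV^\pm\le-c$.*

*Proof.* Critical points of $H$ correspond to those of $\mathcal U$, with the same index. If they are bounded uniformly in $h$, all the claims follow from Eq. (7), implicit differentiation, and $\nabla H(0,0)=0$. In (W), the cubic term gives this bound directly.

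In (S), a critical point satisfies $Lv=-v^3+h^{-1}\xi(v^2-v)+O(1+v^2)$. Suppose that $X=|v^2|\to\infty$ along a sequence with $h\to0$. Put $\alpha=\max_i|\xi_i|$ and $t=|u|/(hX)$. Pairing the equation with $u$, and using $\langle v^3,u\rangle\ge0$, gives $\kappa t\le\alpha+o(1)$. Next, because $\xi\perp\mathbf 1$,

$$\langle\xi,v^3\rangle=\langle\xi u,\,v^2+vV+V^2\rangle\le3\alpha|u|X,\qquad|\langle\xi,v^2\rangle|\le2\alpha|u|X^{1/2}.$$

Pairing the equation with $v$ therefore gives $1+\kappa t^2-3\alpha t\le o(1)$. On $0\le t\le\alpha/\kappa$, the left side is at least $1-2\alpha^2/\kappa>0$, a contradiction. ∎

The exact barriers $\Delta^\pm(w)=H(v^0,w)-H(v^\pm,w)$ satisfy $\Delta^-(0)=\beta_0$ and

$$
\Delta^\pm=\Delta_*^\pm(W)+O(h),\qquad\partial_W\Delta^\pm=V^0-V^\pm,\qquad\nabla_{\tilde w}\Delta^\pm=O(h). \tag{8}
$$

From now on, a dot denotes the derivative in slow time, which is $\varepsilon$ times the original time. Between jumps, $w$ will be shown to follow one of the two flows

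$$
\dot w=v^\pm(w)-2w, \tag{9}
$$

until it meets $\Sigma^\pm=\{w\in\mathcal W:\Delta^\pm(w)=\beta\}$. The main difficulty arises near $\beta_0$. There the minus flow runs for a long time, and $\tilde w$ may decay more slowly than $W$.

**Lemma 5.** *Let $\eta\le\beta\le\Phi(s)-\eta$.*

*(a) From any point of $\mathcal W$ with $\Delta^+>\beta$, the plus flow reaches $\Sigma^+$, with $\dot\Delta^+\le-c$.*

*(b) If $\beta<\beta_0-\eta h^2$, the minus flow from $\Sigma^+$ converges to $0$ and always satisfies $\Delta^-\ge\beta_0-\eta h^2/2$.*

*(c) If $\beta>\beta_0+\eta h^2$, the minus flow from $\Sigma^+$ reaches $\Sigma^-$, with $\dot\Delta^-<0$ up to and including the crossing. The return map of $\Sigma^-$ is a contraction in the coordinate $\tilde w$, uniformly in $h$.*

*Proof.* The matrix $\partial_wv^\pm=-(\operatorname{Hess}H)^{-1}$ is negative definite, so both flows contract distances in $\mathcal W$ at rate at least $2$. Similarly,

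$$
\frac d{dt}|\tilde w|\le|u(V^\pm,0)|-2|\tilde w|, \tag{10}
$$

so $|\tilde w|$ decreases whenever it exceeds $Mh/2$. On the plus flow, $\dot{\tilde w}=O(h)$ and $\dot W\ge c$, because $V_*^+>1/2$ and $W\le4/27$. With Eq. (8), this proves (a).

The minus flow points inward at both ends of $I$ and fixes $0$. Hence $|w|+|V^-|\le Ce^{-2t}$. Since $u(0,0)=0$, we have $|u(V,0)|\le Ch|V|$, and Eq. (10) yields $|\tilde w|+|\dot{\tilde w}|\le Che^{-t}$.

Put $y(t)=\Delta^-(w(t))-\beta_0$. By Lemma 4 and Eq. (8), each of $y$, $-\dot W$, and $-\dot y$ equals $W$ times a factor in $[c,C]$, up to an error $O(h^2e^{-t})$. Thus, for some $\gamma(t)\in[c,C]$,

$$
\dot y=-\gamma y+O(h^2e^{-t}),\qquad y(t)=y(0)\,e^{-\int_0^t\gamma}+O(h^2e^{-ct}), \tag{11}
$$

where we take $c\le1$. On $\Sigma^+$ we have $\Delta^-\ge\Phi(s)-O(h)$, so $y(0)\ge c$. Given $\eta'>0$, we claim that for small $h$,

$$
h^2e^{-ct}\le\eta'\max\{y(t),\,\eta h^2\}\qquad\text{for all }t\ge0. \tag{12}
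$$

This is clear once $e^{-ct}\le\eta\eta'$. On the remaining bounded time interval, Eq. (11) bounds $y$ below independently of $h$, which proves the claim.

If $y(t)\le0$, Eqs. (11) and (12) give $y(t)\ge-C\eta'\eta h^2$. This proves (b) for small $\eta'$.

For (c), put $\rho=\beta-\beta_0>\eta h^2$. The same equations give $\dot y\le-cy$ as long as $y\ge\rho$. The flow therefore crosses $\Sigma^-$ transversally, at a time $t_*$. Moreover $t_*\ge c$, since $y(0)-\rho\ge\eta/2$.

By Eq. (8), the surfaces $\Sigma^\pm$ are graphs of slope $O(h)$ over the ball $|\tilde w|\le Mh$. Let $z=Z\mathbf 1+\tilde z$ solve the linearized flow, with $z(0)$ tangent to $\Sigma^+$ and $|\tilde z(0)|=1$. Then $|z(t)|\le(1+Ch^2)e^{-2t}$. Also $Z(0)=O(h)$ and $\dot Z=(\partial_WV^--2)Z+O(h|\tilde z|)$, so $|Z(t)|\le Che^{-t}$. The variation of the crossing time is consequently

$$\delta t=-\langle\nabla\Delta^-,z(t_*)\rangle/\dot y(t_*)=O(he^{-t_*}/\rho).$$

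By Eq. (12), the variation of $\tilde w$ at the crossing obeys

$$|\tilde z(t_*)+\dot{\tilde w}\,\delta t|\le(1+Ch^2)e^{-2t_*}+Ch^2e^{-2t_*}/\rho\le(1+Ch^2)e^{-2t_*}+C\eta'.$$

For small $\eta'$ and $h$, this is at most a constant less than $1$. The passage from $\Sigma^-$ to $\Sigma^+$ takes a time in $[c,C]$, and the same computation applies to it with a constant in place of $\rho$. ∎

We now fix the network and turn to the noise. Constants may depend on the network and on $\beta$, but not on $D$ or on $w\in\mathcal W$. A quantity is *negligible* if it is $O(e^{-c/D})$. Let $O_\pm\subset Q_\pm$ be balls about $v^\pm(w)$ of a small fixed radius, such that $H$ is uniformly convex on the balls of twice that radius.

The jitter of the spikes is of order $D$ in slow time, so we need to follow $w$ with a smaller error.

**Lemma 6.** *There are smooth vector fields $q^\pm(w)$ with the following property. Start from any $v$, and run Eq. (1) for one unit of slow time, stopping if $w$ leaves $\mathcal W$. Except with probability $Ce^{-cD^5/\varepsilon}$, the slow time spent outside $O_-\cup O_+$ is $O(D^2)$, and uniformly in slow time $t$,*

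$$
w(t)-w(0)=\int_0^t\Big[\sum_\pm 1_{O_\pm}(v)\,(v^\pm+Dq^\pm)-2w\Big]dt'+O(D^{3/2}). \tag{13}
$$

*Proof.* Call a smooth function $\chi(v,w)$ admissible if $\chi$, $\nabla_v\chi$, and $(1+|v|)\nabla_w\chi$ are bounded. Itô's formula expresses the slow-time integral of $\mathcal L\chi$ as $O(\varepsilon)$ plus a martingale of quadratic variation $O(\varepsilon D)$. By the exponential martingale inequality, this integral is uniformly $O(D^3)$ outside an event of the stated probability.

We construct an admissible $\Xi$ such that

$$
\mathcal L\Xi\le CD^3-c\,\omega,\qquad\omega=\begin{cases}|v-v^\pm|^6&\text{on }O_\pm,\\ D(1+|v|)&\text{elsewhere.}\end{cases} \tag{14}
$$

Start from $H$, for which $\mathcal LH=-|\nabla H|^2+D\nabla^2H$, and make three changes.

First, near $v^\pm$, replace $H$ by an increasing function of $H$ that equals $(H-H(v^\pm))^3$ plus a constant close to the minimum. With $z=v-v^\pm$, this gives $\mathcal L\Xi\le-c|z|^6+CD|z|^4$, which implies Eq. (14) there.

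Second, near infinity, replace $H$ by an increasing function of $H$ that eventually equals a constant minus $H^{-1/4}$. Since $H\asymp|v|^4$ and $|\nabla H|\asymp|v|^3$, this gives admissibility and $\mathcal L\Xi\le-c|v|$. In both changes we keep the derivative positive in the transition region.

Third, we modify $H$ at the saddle, as in the Lyapunov constructions of Ref. [12]. Let $z=v-v^0$, and let $x$ be the coordinate of $z$ along the eigenvector of the Hessian with eigenvalue $-\mu<0$. Then $\mathcal Lx^2=2D+2\mu x^2+O(|z|^3)$, while $\mathcal LH\le-c|z|^2+C_1D$. For small $r$, choose a cutoff $\zeta$ equal to $1$ on $|z|\le r^2$ and to $0$ on $|z|\ge r$, with $|z||\nabla\zeta|\le C/|\ln r|$. Set $\Xi=H-C_1\zeta x^2$. Then $\mathcal L\Xi\le-C_1D$ on $|z|\le r^2$, and $\mathcal L\Xi\le-c|z|^2/2+O(D)$ on $r^2\le|z|\le r$. This proves Eq. (14).

It follows that $\int\omega\,dt=O(D^3)$. Hence the integral of $1+|v|$ outside the balls is $O(D^2)$. By the Cauchy–Schwarz inequality, the integral of $|v-v^\pm|^3$ inside $O_\pm$ is $O(D^{3/2})$.

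Finally, near $v^\pm$ write $\nabla H=Jz+R(z)+O(|z|^3)$, with $z=v-v^\pm$ and $R$ quadratic. Since $J$ is positive definite, there is a vector-valued quadratic form $S$ with $\langle Jz,\nabla\rangle S=J^{-1}R$. Then

$$\mathcal L(S-J^{-1}z)=z+D\nabla^2S+O(|z|^3).$$

Set $q^\pm=-\nabla^2S$, and extend $S-J^{-1}z$ from the two balls to a single compactly supported function. Its components are admissible, and Eq. (13) follows. ∎

The next lemma combines the exponential exit law [13] with the Eyring–Kramers formula [14]. We need it uniformly in $w$ and in the starting point, so we give a proof, using a Gaussian trial function as in Ref. [15]. Put

$$r_\pm(w)=k_\pm(w)\,e^{-\Delta^\pm(w)/D},\qquad k_\pm=\frac\mu{2\pi}\sqrt{\frac{\det\operatorname{Hess}H(v^\pm)}{|\det\operatorname{Hess}H(v^0)|}}.$$

We also use the comparison principle. The off-diagonal entries of $-L$ are nonnegative. For a given noise path, raising $v(0)$ or lowering the input $w(\cdot)$ therefore raises $v$ at all later times.

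**Lemma 7.** *Freeze $w\in\mathcal W$, and let $\tau$ be the entrance time into $Q_+$, in the original time. There is $\lambda=r_-(w)(1+O(\sqrt D))$ such that:*

*(a) $\mathbb P_v(\tau>t,\ v_t\notin O_-)$ is negligible, uniformly in $v\in\mathbb R^N$ and $t\ge D^{-2}$;*

*(b) $\mathbb P_v(\tau>t)-e^{-\lambda t}$ is negligible, uniformly in $v\in Q_-$ and $t\ge0$.*

*The same holds with $+$ and $-$ exchanged.*

*Proof.* Let $O_\pm'$ be the concentric balls of half the radius. Outside them, $\mathcal L\Xi\le-cD$. As $\Xi$ is bounded, the mean time to reach them is at most $C/D$ from any point. By the Markov property, they are reached within time $D^{-2}$, except with negligible probability. Leaving $O_-$ from $O_-'$ within time $D^{-2}$ also has negligible probability, by Itô's formula for $e^{c|v-v^-|^2/D}$. Applying these facts from time $t-D^{-2}$ gives (a).

Choose $\theta'$ with $\theta_-<\theta'<\min_IV_*^0$, and put $\hat v=\theta'\mathbf 1+u(\theta',\tilde w)$. For small $h$, this point lies above all of $Q_-$, and $\nabla H(\hat v)=\partial_V\mathcal U(\theta',w)\mathbf 1>0$. Its noiseless trajectory therefore decreases to $v^-$. The noisy trajectory follows it into $O_-'$, except with negligible probability. By comparison, $\mathbb P_v(\tau\le2D^{-2})$ is negligible for all $v\in Q_-$.

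Two copies started in $O_-$ can be coupled by reflection [16]. While both remain in the region of convexity, their distance is dominated by an Ornstein–Uhlenbeck process absorbed at $0$. They thus meet before time $D^{-2}$ and before leaving that region, except with negligible probability. Together with (a), this shows that $\mathbb P_v(\tau>t)$ is independent of $v\in Q_-$ up to a negligible error.

To identify this function, consider $-\mathcal L$ in $L^2(e^{-H/D}dv)$ on the complement of $Q_+$, with Dirichlet conditions. Let $\lambda<\lambda'$ be its two lowest eigenvalues. The operator is unitarily equivalent to $-D\nabla^2+|\nabla H|^2/(4D)-\nabla^2H/2$. Localize it by a partition of unity at scale $D^{2/5}$ around $v^-$ and $v^0$, as in Ref. [17]. Up to errors $O(D^{1/5})$, one obtains three pieces:

* a harmonic oscillator at $v^-$, with simple ground energy $0$ and a positive gap;
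* a harmonic oscillator at $v^0$, with ground energy $\mu$;
* an exterior piece bounded below by $cD^{-1/5}$.

The min–max principle gives $\lambda'\ge c$.

Next fix a small $r$ and $0<\delta\ll r^2$. By convexity in $u$, the set $\{H<H(v^0)+2\delta\}$ meets the hyperplane $V=V^0$ only within $O(\sqrt\delta)$ of $v^0$. It therefore consists of a neck near $v^0$, where $|x|\le r$, and of one piece on each side of this hyperplane. Let $\psi$ equal $1$ on the piece containing $v^-$ and $0$ on the other. Across the neck, interpolate by a function of $x$ whose derivative is proportional to $e^{-\mu x^2/2D}$, smoothly truncated on $r/2<|x|<r$. Finally, cut $\psi$ off smoothly between the levels $H(v^0)+\delta$ and $H(v^0)+2\delta$.

The cutoffs contribute negligible relative errors. Elsewhere in the neck, $|\mathcal L\psi|\le C|v-v^0|^2|\nabla\psi|$. Laplace's method gives

$$\mathcal E:=\frac{D\|\nabla\psi\|^2}{\|\psi\|^2}=r_-(w)\big(1+O(\sqrt D)\big),\qquad\frac{\|\mathcal L\psi\|^2}{\|\psi\|^2}=O(D\mathcal E).$$

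The operator $(-\mathcal L-\lambda)(-\mathcal L-\lambda')$ is nonnegative. Testing it on $\psi$ (Temple's argument) yields $\lambda\ge(1-O(D))\mathcal E$, and clearly $\lambda\le\mathcal E$.

The relative weight of $\psi$ off the ground state is at most $\mathcal E/\lambda'$, which is negligible. Hence, up to a negligible error,

$$\|\psi\|^{-2}\int\psi(v)\,\mathbb E_v[\psi(v_t);\tau>t]\,e^{-H/D}dv=e^{-\lambda t}.$$

The measure $\|\psi\|^{-2}\psi e^{-H/D}dv$ has mass $1$ on $O_-$ and mass $0$ elsewhere, up to negligible errors, and $\psi=1$ on $O_-$. Part (a) now gives (b) for $t\ge D^{-2}$. For smaller $t$, both terms in (b) are negligibly close to $1$. ∎

The comparison principle transfers this law to the full system, in which $w$ depends on the history of $v$.

**Lemma 8.** *Start Eq. (1) from $v\in Q_-$ and $w\in\mathcal W$, and let $\tau$ be the entrance time into $Q_+$. Let $\bar w$ solve $\dot{\bar w}=v^-(\bar w)+Dq^-(\bar w)-2\bar w$ from the same initial value. Suppose that $\bar w$ keeps a fixed distance from $\partial\mathcal W$ on $[0,t_1]$, where $t_1\le n$ or $t_1=\infty$. Then, for $t\le t_1$,*

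$$
\mathbb P(\varepsilon\tau>t)=e^{-\Lambda(t)}+O(\sqrt D),\qquad\Lambda(t)=\frac1\varepsilon\int_0^tr_-(\bar w)\,dt'. \tag{15}
$$

*Except with negligible probability, $|w-\bar w|\le CD^{3/2}$ up to slow time $\min(\varepsilon\tau,t_1)$. For $t_1\le n$, the same holds with $+$ and $-$ exchanged.*

*Proof.* Before $\tau$, the process avoids $O_+$. Apply Lemma 6 on successive unit intervals of slow time. Each contributes an error $O(D^{3/2})$, and these errors sum geometrically because the flow contracts. The failure probability remains negligible over $e^{C'/D}$ intervals, for any fixed $C'$.

Divide $[0,n]$ into blocks of slow length of order $D^{3/2}$. If $t_1=\infty$, add the block $[n,\infty)$. On that block, $\bar w$ is within $O(e^{-n})$ of its fixed point $w_D=O(D)$.

Until $\tau$, the input $w$ lies between two deterministic piecewise constant inputs, obtained by adding $\pm CD^{3/2}\mathbf 1$ to the value of $\bar w$ at the start of each block. By comparison, $\tau$ lies between the entrance times of the two diffusions driven by these inputs. By Lemma 7, their survival probabilities are products of exponentials over the blocks, with negligible total error. Their rates are $r_-(\bar w)(1+O(\sqrt D))$, which gives Eq. (15). If $t_1=\infty$, take $C'$ larger than every barrier. Both entrance times then fall within the controlled period, except with negligible probability. ∎

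Suppose that $\Lambda(t_1)\ge\ln D^{-1}$, as will be the case in each application. The randomized quantile transform of $\tau$, conditioned on the past, is a unit exponential variable $E$ independent of the past. Outside an event of probability $O(D^{1/4})$, we have $e^{-E}\in[D^{1/4},1-D^{1/4}]$. Equation (15) then gives

$$
\ln\Lambda(\varepsilon\tau)=\ln E+O(D^{1/4}),\qquad|\ln E|\le\ln D^{-1}. \tag{16}
$$

Since $nD^{1/4}\to0$, this holds simultaneously for $O(n)$ consecutive phases with probability tending to $1$, and the variables $E$ are independent. Such Gumbel statistics for escape over a slowly falling barrier go back to Kurkijärvi [18].

*Proof of Theorem 1(ii).* Since $\beta>\beta_0$, the first spike occurs within slow time $D$, at $w=O(D)$. Each later phase follows a trajectory of Lemma 5 up to a vanishing error, and $\Delta^\pm$ strictly decreases along it. By Eq. (10), it stays away from $\partial\mathcal W$. Near the crossing, Laplace's method gives

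$$\Lambda=\frac D\varepsilon\,\frac{k_\pm}{|\dot\Delta^\pm|}\,e^{-\Delta^\pm/D}\,\big(1+O(D)\big).$$

By Eq. (16), the phase ends when the smooth function $\Delta^\pm-D\ln(k_\pm/|\dot\Delta^\pm|)$ of $\bar w$ reaches the level $\beta_D-D\ln E+O(D^{5/4})$. Here $\beta_D=D\ln(D/\varepsilon)\to\beta$.

Let $w^{(j)}$ be the value of $w$ at the $j$th spike, and let $\tau_j$ be the following interval. Let $Y_j$ and $Y_j'$ be the variables $\ln E$ of the phases just before and just after that spike. We obtain

$$
\begin{aligned}
w^{(j+1)}&=\Psi_D\big(w^{(j)},DY_j',DY_{j+1}\big)+O(D^{5/4}),\\
\varepsilon\tau_j&=\mathcal T_D\big(w^{(j)},DY_j',DY_{j+1}\big)+O(D^{5/4}).
\end{aligned}\tag{17}
$$

By transversality, the deterministic maps $\Psi_D$ and $\mathcal T_D$ converge locally in $C^2$ to the return map $\Psi_0$ and the return time $\mathcal T_0$ of Eq. (9), with variable crossing levels.

The map $\Psi_0(\cdot,0,0)$ takes values in $\Sigma^-$ and contracts it. Its unique fixed point thus has a Jacobian of spectral radius less than $1$. Let $T_h$ be the return time at this point. In a suitable norm, $\Psi_D(\cdot,0,0)$ is a uniform contraction on a fixed neighborhood of this point, and the random orbit enters that neighborhood after a bounded number of spikes. After $O(\ln D^{-1})$ further spikes, it stays within $O(D\ln D^{-1})$ of the fixed point of $\Psi_D(\cdot,0,0)$.

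Linearizing Eq. (17) gives, uniformly for $cn\le j\le Cn$,

$$\varepsilon\tau_j=T_{h,D}+DX_j+o(D),\qquad X_j=\sum_{i\ge0}\big(b_iY_{j+1-i}+b_i'Y'_{j-i}\big).$$

Here $T_{h,D}\to T_h$ is deterministic, and we have extended the independent sequences to all integer indices. The coefficients decay geometrically, uniformly in $D$, and converge as $D\to0$. Replacing them by their limits changes $X_j$ by $o(1)$ in $L^2$.

The slow spike times lie within $O(nD\ln D^{-1})$ of a deterministic sequence. The first counted index therefore takes one of two consecutive deterministic values. The ergodic theorem now gives $\mathrm{cv}/D\to(\operatorname{Var}X_0)^{1/2}/T_h$, so that

$$\mathcal C_h=\beta\,(\operatorname{Var}X_0)^{1/2}/T_h.$$

This is positive because $b_0=1/|\dot\Delta^-|\ne0$.

Finally, let $h\to0$ with $\beta$ fixed inside the window. The crossings are then uniformly transversal. By the estimates in Lemma 5, a unit change of a crossing level changes $\tilde w$ by $O(h)$, and this change decays geometrically over later cycles. The remaining effect is that on the scalar flows $\dot W=\pm\nu_\pm(W)$.

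The symmetry of the cubic gives $|d\Delta_*^\pm/dW|=p$ at both crossings. The crossings are therefore displaced by $-DY_j/p$ and $DY_j'/p$. Hence $T_h\to T_*$ and, in $L^2$,

$$pX_j\to\frac{Y_j}{\nu_+(W_L)}+\Big(\frac1{\nu_+(W_R)}+\frac1{\nu_-(W_R)}\Big)Y_j'+\frac{Y_{j+1}}{\nu_-(W_L)}.$$

Since $\operatorname{Var}\ln E=\pi^2/6$, we recover Eq. (6). ∎

*Proof of Theorem 1(i).* Consider a down phase starting at $w=0$ or within $o(1)$ of $\Sigma^+$. Lemma 5(b) and contraction give $\Delta^-(\bar w)\ge\beta+c$ for all time. Thus $\Lambda(n)$ is negligible. After slow time $n$, the rate is $r_-(w_D)(1+o(1))$. By Eq. (16), the phase ends at $w=O(D)$, and its duration satisfies $r_-(w_D)\tau=E(1+o(1))+o(1)$.

As in part (ii), the next up phase lasts $O(1/\varepsilon)$ and ends within $o(1)$ of $\Sigma^+$. Its duration is negligible relative to $1/r_-(w_D)$. The rescaled intervals are therefore independent unit exponentials up to uniformly small relative and additive errors. The law of large numbers gives $\mathrm{cv}\to1$. ∎

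*Proof of Theorem 1(iii).* Choose a small $\delta$, and then $h_0$, so that $\Delta^\pm<\beta-\eta/2$ for $|W-W_M|\le3\delta$. We may also arrange that $\Delta^+<\Phi(s)-c$ and $\Delta^->\Phi(s)+c$ for $W\ge W_M+\delta/2$, with the roles exchanged for $W\le W_M-\delta/2$. Divide slow time into blocks of a fixed length so short that, by Eq. (13), no component of $w$ moves by $\delta/2$ within a block.

Suppose that a block starts with $W\ge W_M+\delta$. During the block, $v$ lies below the process frozen at $w-\frac\delta2\mathbf 1$. By Lemma 7, the up phases of the frozen process have mean duration at most $C/r_+$, from any starting point. Its down phases last at least $1/r_-$ with conditional probability at least $1/3$. The expected fraction of the block that it spends in up phases is thus at most $C(\varepsilon+r_-)/r_+$, which is negligible.

The true process therefore spends a negligible fraction of the block in $O_+\subset Q_+$, except with negligible probability. By Eq. (13), $W$ decreases by a fixed amount over the block. Likewise, $W$ increases by a fixed amount over a block that starts with $W\le W_M-\delta$. Equations (10) and (13) keep $|\tilde w|\le3Mh/4$. Hence, with probability tending to $1$, the value $w^\circ$ at slow time $n$ satisfies $|W^\circ-W_M|\le2\delta$.

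Near $w^\circ$, both barriers are below $\beta-\eta/2$. By Lemma 7 and comparison, the current phase and the next $2n+2$ phases take negligible slow time. During them, $w=w^\circ+O(D^{3/2})$. By Eq. (16), the counted intervals are

$$(1+o(1))\,\big[E_j/r_+(w^\circ)+E_j'/r_-(w^\circ)\big],$$

with independent unit exponentials $E_j,E_j'$. It follows that

$$\mathrm{cv}=\frac{(r_+^2+r_-^2)^{1/2}}{r_++r_-}+o(1)\ge\frac1{\sqrt2}-o(1).\qquad∎$$

*Proof of Corollary 2.* The homogeneous network belongs to (W) with $\xi=0$, for every $h$. By Theorem 1(i), it has $\mathrm{cv}\to1$ whenever $0<\beta<\beta_*(0)$.

Put $d=a-A\mathbf 1$. Case (a) is family (W) with $h=|d|$ and $|\xi|=1$. Case (b) is family (S) with $h=K^{-1/2}$ and $\xi=hd$. In both cases $\xi$ ranges over a compact set, so $h_0$ is uniform.

The barrier $\beta_0$ is the value of $\mathcal U(\cdot,0)$ at its nondegenerate maximum near $V=A$. Expanding the minimization over $u$, and using $f_A'(A)=g(A)$, gives

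$$\beta_*(0)-\beta_0=\begin{cases}\frac12h^2g(A)^2\,\langle\xi,(L_0-g(A))^{-1}\xi\rangle+O(h^3)&\text{in (a)},\\[1mm] \frac12h^2g(A)^2\,\langle d,L_0^{-1}d\rangle+O(h^4)&\text{in (b)}.\end{cases}$$

In (a), the inverse is positive because $g(A)\le\sup f_A'<\kappa$. In both cases the difference exceeds $2\eta h^2$ for a small fixed $\eta$ and all small $h$. The interval $(\beta_0+\eta h^2,\beta_*(0))$ is then nonempty, and Theorem 1(ii) applies on it.

The same detection levels can be used for the two networks, since the proofs require only $V_*^-<\theta_-<V_*^0<\theta_+<V_*^+$ on $I$. ∎

*Proof of Corollary 3.* We have $\beta_*(s)=\max_{[0,1]}(U_A-\frac s2g^2)$, which strictly decreases from $A^3(2-A)/12$ to $0$. Put $m=\frac12-A_s=(\frac12-A)/(1-2s)<\frac12$. Then

$$\Phi=\frac{(1-2s)(\frac34+m^2)^2}{36},\qquad\Phi'(s)=-\frac{(\frac34+m^2)(\frac14-m^2)}6<0.$$

Moreover, $\Phi\to(1-2A)/36$ as $s\to A$. Define $s_1$ and $s_2$ by $\beta_*(s_1)=\beta=\Phi(s_2)$, and apply Theorem 1.

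As $s\downarrow s_1$, we have $W_L\to0$, $\nu_-(W_L)\asymp W_L$, and $T_*\asymp\ln(1/W_L)$. As $s\uparrow s_2$, we have $T_*\to0$. Equation (6) gives $\mathcal C_*\to\infty$ in both cases. ∎

One part of the mechanism does not need near synchrony. Let $\mathcal B(a)$ be the infimum, over continuous paths from the rest state $0$ to the fully active state $\mathbf 1$, of the maximum of $H(\cdot,0)$ along the path.

**Proposition 9.** *Take all-to-all coupling with any $K\ge0$. If $a,a'\in[0,1]^N$ and $a$ majorizes $a'$, that is, $a$ is a mean-preserving spread of $a'$, then $\mathcal B(a)\le\mathcal B(a')$.*

*Proof.* Order both vectors increasingly. Then $S_k=\sum_{i\le k}(a_i-a_i')\le0$ and $S_N=0$. Given a path, truncate its coordinates to $[0,1]$ and sort them decreasingly at each time. The new path is continuous and has the same endpoints.

Neither operation raises the energy for $a'$. Truncation lowers the potential and coupling terms. Sorting changes only $\sum_i a_i'G(v_i)$, which it minimizes because $G$ increases on $[0,1]$. Along the sorted path, summation by parts gives

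$$N(H_a-H_{a'})=\sum_{k<N}S_k\,[G(v_k)-G(v_{k+1})]\le0.\qquad∎$$

These results also locate the difficulty in the approximation of Ref. [8]. At strong all-to-all coupling, $u\simeq-g(V)(a-A\mathbf 1)/(KN)$. The correlation neglected there, $\langle a-A\mathbf 1,v^2-v\rangle\simeq s\,g(V)g'(V)$, produces the entire correction in Eq. (4). The variance $|u|^2$ that is retained is of lower order by a factor $1/(KN)$, and it vanishes at rest. The prediction of Ref. [8] that $\Phi$ decreases with diversity survives, but the lower threshold decreases as well.

The simulations of Ref. [8] may contain a further effect. Widening a Gaussian centered at $0.05$ and truncated at $0$ also raises its mean, to about $1/2$ at width $0.6$, and at $A=1/2$ the two thresholds in Eq. (5) coincide. We offer this only as a possible explanation, since our theorem gives no error bound at $\varepsilon=10^{-3}$.

In conclusion, for finite, nearly synchronous FHN networks with mean excitability parameter in $(0,1/2)$, diversity can induce coherence in the SISR limit. At strong coupling, it acts to leading order through the single number $s$. It moves the whole resonance window toward weaker noise and, in the range of Corollary 3, produces an optimum between two incoherent regimes. The spike statistics at weak coupling, where the fast variables have many wells, and in the limit $N\to\infty$ remain open.

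---

[1] J. H. E. Cartwright, Phys. Rev. E **62**, 1149 (2000).

[2] C. Zhou, J. Kurths, and B. Hu, Phys. Rev. Lett. **87**, 098101 (2001).

[3] C. J. Tessone, C. R. Mirasso, R. Toral, and J. D. Gunton, Phys. Rev. Lett. **97**, 194101 (2006).

[4] S. Nath and M. E. Yamakou, arXiv:2609.27896.

[5] M. I. Freidlin, J. Stat. Phys. **103**, 283 (2001).

[6] C. B. Muratov, E. Vanden-Eijnden, and W. E, Physica D **210**, 227 (2005); see also arXiv:q-bio/0312013.

[7] M. E. Yamakou and J. Jost, Nonlinear Dyn. **93**, 2121 (2018).

[8] M. E. Yamakou, E. Heinsalu, M. Patriarca, and S. Scialla, Phys. Rev. E **106**, L032401 (2022); arXiv:2206.08064.

[9] S. De Monte, F. d'Ovidio, and E. Mosekilde, Phys. Rev. Lett. **90**, 054102 (2003).

[10] N. Komin and R. Toral, Physica D **239**, 1827 (2010); arXiv:1003.1061.

[11] H. Ishii and H. Kori, arXiv:2401.10489 and arXiv:2602.24039.

[12] G. Menz and A. Schlichting, Ann. Probab. **42**, 1809 (2014).

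[13] M. V. Day, Stochastics **8**, 297 (1983).

[14] A. Bovier, M. Eckhoff, V. Gayrard, and M. Klein, J. Eur. Math. Soc. **6**, 399 (2004).

[15] D. Le Peutrec and L. Michel, Probab. Math. Phys. **1**, 3 (2020).

[16] T. Lindvall and L. C. G. Rogers, Ann. Probab. **14**, 860 (1986).

[17] B. Simon, Ann. Inst. H. Poincaré A **38**, 295 (1983).

[18] J. Kurkijärvi, Phys. Rev. B **6**, 832 (1972).
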